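# Nearly Query-Optimal Quantum Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum computer can solve a linear program with $n$ constraints and $d\ll n$ variables without reading most of the constraints. The standard approach runs a cutting plane method and finds each cut by Grover search. This takes $\tilde O(d\sqrt n)$ queries to the constraints, while the known lower bound is $\Omega(\sqrt{nd})$.

We close this gap up to logarithmic factors: $\tilde O(\sqrt{nd})$ queries suffice, with logarithmic dependence on the accuracy. Our method resembles the interleaving of learning and filtering that Awasthi, Blum, Haghtalab and Mansour introduced for PAC learning from a crowd. We accept points that violate a few constraints, search exhaustively only for constraints that are violated repeatedly, and average the accepted points. The same method finds a linear separator for $n$ points with margin $\gamma$ using $\tilde O(\sqrt n/\gamma)$ queries in any dimension, which is also nearly optimal.

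## 1 Introduction

Many problems in learning and optimization are tall linear programs, with one constraint per data point and comparatively few variables. A classical algorithm must read a constant fraction of the $n$ constraints, since any one of them may determine the answer. A quantum algorithm can look for a violated constraint with $O(\sqrt n)$ queries. Placing this search inside a cutting plane method solves a program in $d$ variables with $\tilde O(d\sqrt n)$ queries.

The known lower bound is smaller. It comes from hiding $d$ relevant constraints among $n$, and all of them can be found together with $O(\sqrt{nd})$ queries. To match it, an algorithm has to find constraints in batches. The difficulty is that the relevance of one constraint may become apparent only after others have been found. The gap between $\sqrt{nd}$ and $d\sqrt n$ was left open by Apers and Gribling (2023) in their study of tall programs. This paper asks: *how many quantum queries does it take to solve a linear program to high accuracy?*

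Our approach parallels an idea from crowdsourcing. Awasthi, Blum, Haghtalab and Mansour (2017) consider a learner for whom a reliable label is expensive. They avoid buying one for every example. Instead, they learn a moderately accurate hypothesis, use a cheap and lossy filter to locate its mistakes, spend reliable labels there, and combine several such hypotheses by boosting.

In our setting a hypothesis is a point, an example is a constraint, and the expensive operation is a search that misses nothing. Searches that may overlook a few violated constraints are much cheaper. We show that they can do nearly all of the work.

### 1.1 Overview of Results

A query returns one constraint and may be made in superposition. Our main result is the following.

**Theorem 4.9 (Informal).** *A linear program with $n$ constraints over $[-R,R]^d$ can be solved to accuracy $\epsilon$ with $\tilde O(\sqrt{nd}\,\log(R/\epsilon))$ quantum queries.*

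For $d\le n/2$, $\Omega(\sqrt{nd})$ queries are necessary even at constant accuracy (Appendix D). The dependence on both $n$ and $d$ is therefore optimal up to logarithmic factors. The theorem counts queries only, and we make no claim about running time.

We also consider the case where the dimension is unrestricted but the constraints can be satisfied with a margin.

**Theorem 5.1 (Informal).** *If $n$ labeled unit vectors are linearly separable with margin $\gamma$, then a separator with margin $\gamma/2$ can be found with $\tilde O(\sqrt n/\gamma)$ quantum queries.*

Appendix D gives a matching lower bound for $2\le\gamma^{-2}\le n/2$.

### 1.2 Related Work

The closest work is that of Apers and Gribling (2023), who give a quantum interior point method with $\sqrt n\cdot\mathrm{poly}(d,\log n,\log(1/\epsilon))$ queries. They also note the $\tilde O(d\sqrt n)$ cutting plane bound, which is the best earlier query bound known to us. The lower bound goes back to van Apeldoorn et al. (2020). Objois and Vladu (2025) give a quantum version of Clarkson's algorithm that finds an exact solution with $\tilde O(d^3\sqrt n)$ queries. Solvers based on multiplicative weights (Brandão and Svore, 2017; Bouland et al., 2023) depend polynomially on $1/\epsilon$.

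For separation with a margin, Wiebe, Kapoor and Svore (2016) obtain $\tilde O(\sqrt n/\gamma^2)$ queries. Roget et al. (2022) state a bound of $\tilde O(\sqrt n/\gamma)$. It rests on an estimate of the probability that a random hyperplane separates the data, and Sun et al. (2025) point out that this estimate fails in high dimension. Grover search is also used to find counterexamples in the quantum PAC learner of Salmon, Strelchuk and Gur (2024). That learner outputs a majority vote with small error, whereas we need one point that satisfies every constraint.

Several of our ingredients come from elsewhere. Retaining violated constraints is central to the algorithm of Clarkson (1995). Averaging infeasible points is familiar from multiplicative weights, and dyadic update schedules from interior point methods. The movement bound for the Steiner point is due to Bubeck et al. (2020). Our use of a uniform sample to span most rows is in the spirit of Cohen et al. (2015), and Lemma 4.8 is the volumetric spanner bound of Bhaskara et al. (2023). Our contributions are the schedule of searches in Algorithm 1 and the recentering procedure in Algorithm 2.

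## 2 Model and Notation

We consider the program
$$\text{minimize } c\cdot x\quad\text{subject to}\quad a_i\cdot x\le b_i\ \ (i\in[n]),\qquad x\in[-R,R]^d,$$
where $d\le n$. The vectors $c$ and $a_i$ are nonzero and scaled to unit Euclidean length. The optimum is $\mathrm{OPT}$, with $\mathrm{OPT}=+\infty$ if the program is infeasible.

The pair $(a_i,b_i)$ is *row* $i$. A *query* is the unitary $|i,z\rangle\mapsto|i,z\oplus\mathrm{row}_i\rangle$, where $\mathrm{row}_i$ is a finite encoding of the row. All other data are given, and computation between queries is free.

For $0<\epsilon\le R$, an algorithm *$\epsilon$-solves* the program if it either correctly reports infeasibility or returns $x\in[-R,R]^d$ with
$$a_i\cdot x\le b_i+\epsilon\ \text{ for all } i,\qquad c\cdot x\le \mathrm{OPT}+\epsilon.$$

Our subroutines act on a list of $N$ rows with unit normals, each computable with at most one query. The *slack* of row $i$ is $s_i(x)=b_i-a_i\cdot x$. For $S\subseteq[N]$, let $P_S=\{x: s_i(x)\ge0\text{ for all }i\in S\}$, and let $P=P_{[N]}$. An object is *known* if the algorithm has a classical description of it. A set $Z\subseteq[N]$ is *recognizable* if membership of $i$ is determined by $i$, row $i$ and known data. The failure probability of a single search is $\beta\le 1/3$, and $\lambda=\ln(N/\beta)$.

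The *width* of a nonempty compact convex set $C$ is
$$w(C)=\mathbb E\max_{x\in C}\,g\cdot x,$$
where $g$ is a standard Gaussian vector. Width is nonnegative and monotone under inclusion. It is unchanged by translations and by isometric embeddings into a larger space. A segment of unit length has width $1/\sqrt{2\pi}$, so $\mathrm{diam}(C)\le3w(C)$. Ellipsoids are centered at the origin, and $w_E(C)$ is the width of $C$ in coordinates where the ellipsoid $E$ is the unit ball.

## 3 A Baseline Algorithm and a Plan for Improving It

Consider the following algorithm.

> **Baseline:** Maintain the polytope defined by the cuts made so far. Search all rows for one that its centroid violates, and cut with that row. If there is none, cut with the objective.

Every cut removes a constant fraction of the volume, so $\tilde O(d)$ cuts suffice. Each costs $\tilde O(\sqrt n)$ queries.

While the centroid violates at least $d$ rows, a cut can be found with only $\tilde O(\sqrt{n/d})$ queries, and all such cuts together cost $\tilde O(\sqrt{nd})$. The expensive case is a long sequence of points that each violate very few rows.

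In Section 4 we use such a sequence to build a solution. If its points violate different rows, their average is nearly feasible. If they keep violating the same rows, those rows can be found in one batch. This gives additive error $1$ with $\tilde O(\sqrt{nW})$ queries, provided that the search is confined to a known set of width $W$.

In Section 4.1 we reach high accuracy by tightening the constraints gradually. After each tightening, a boosting procedure finds new coordinates in which the width is again $\tilde O(d)$.

## 4 Interleaving Learning and Search

In this section we are given a known compact convex set $C$. We seek either a point of $C$ that violates no row by more than $1$, or a set $S$ of rows with $C\cap P_S=\emptyset$. We first describe the three techniques involved.

**Filtering.** Our only quantum primitive is Grover search with a lower threshold on the number of solutions.

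**Lemma 4.1** (Boyer et al., 1998). *For recognizable $Z$ and $1\le k\le N$, there is a procedure $\mathrm{Filter}(Z,k)$ that makes $O(\lambda\sqrt{N/k})$ queries and returns either a row of $Z$ or nothing. Conditioned on returning a row, it returns a uniformly random row of $Z$. If $|Z|\ge k$, it returns nothing with probability at most $\beta$.*

A call *misses* if it returns nothing although $|Z|\ge k$. We analyze runs without misses, and bound the probability of a miss at the end. Appendix A builds two standard procedures from Filter.

**Lemma 4.2.** *Let $Z$ be recognizable. If no call misses, then:*

1. *$\mathrm{Collect}(Z)$ returns all rows of $Z$ with $O(\lambda\sqrt{N(|Z|+1)})$ queries.*
2. *$\mathrm{Sample}(Z,m)$ makes $O(\lambda\sqrt{Nm})$ queries, and either correctly reports that $Z$ is empty or returns a sequence in $Z^m$.*

*For any subset of $Z^m$, the probability that Sample has no miss and returns a sequence in that subset is at most the subset's uniform measure.*

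**Learning from supersets.** The filter of Awasthi et al. can afford to be imprecise because additional correctly labeled examples never harm their learner, a principle they call super-sampling. We need a learner with the same tolerance for additional rows. We also need a large violation to yield proportionally large progress.

A *learner for $C$ with budget $B$* assigns a point $\sigma(C')\in C'$ to every nonempty closed convex $C'\subseteq C$, subject to one condition. Along every chain $C\supseteq C_1\supseteq C_2\supseteq\cdots$, those distances $\|\sigma(C_k)-\sigma(C_{k+1})\|$ that are at least $1/2$ sum to at most $B$.

The *Steiner point* $\sigma(C')=\mathbb E[\arg\max_{x\in C'}g\cdot x]$ is such a learner. Appendix B proves the following form of the bound of Bubeck et al. (2020).

**Lemma 4.3.** *If $C\subseteq\mathbb R^d$ has width at most $W$, where $W\ge1$, then the Steiner point is a learner for $C$ with budget $4W\sqrt{\ln(12dW)}$.*

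**Averaging at several scales.** A row may be violated slightly by many of the averaged points, but severely by only a few. We therefore treat each scale separately. Let
$$V_\ell(x)=\{i: a_i\cdot x-b_i>2^{\ell-1}\}.$$
We accept a point with fewer than $B/4^\ell$ violations at each scale $\ell$, and collect the repeatedly violated rows at that scale about $2^\ell$ times. Large violations are thus collected often, in small batches, and small violations rarely, in large batches. Every scale ends up with the same cost.

> **Algorithm 1: Interleave**
>
> **Input:** A known set $C$ and a learner $\sigma$ for $C$ with budget $B\ge1$.
>
> Round $B$ up to $4^\Lambda$ for an integer $\Lambda\ge1$. If $B>N$, read all rows and answer directly.
>
> Let $J=\Lambda2^\Lambda$, and let $\Delta_\ell=2^{\Lambda-\ell-1}$ for $0\le\ell<\Lambda$. Let $S=\emptyset$. If $C\cap P_S$ ever becomes empty, stop and return $S$.
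>
> For $t=1,\dots,J$:
>
> 1. Let $x=\sigma(C\cap P_S)$.
> 2. For $\ell=0,1,\dots,\Lambda$ in this order, call $\mathrm{Filter}(V_\ell(x),B/4^\ell)$. As soon as a row is returned, add it to $S$ and go back to step 1.
> 3. Let $x_t=x$. Write $M_\ell(i,t)=|\{t'\le t: i\in V_\ell(x_{t'})\}|$.
> 4. For each $\ell<\Lambda$ such that $\Delta_\ell$ divides $t$, add $\mathrm{Collect}(\{i\notin S: M_\ell(i,t)\ge\Delta_\ell\})$ to $S$.
>
> **Return** $\bar x=\frac1J\sum_t x_t$.

The counters $M_\ell(i,t)$ are not stored. They are computed from row $i$ and the known points $x_1,\dots,x_t$, so the sets in step 4 are recognizable.

**Theorem 4.4 (Additive error).** *If no call misses, Algorithm 1 makes $O(\lambda^3\sqrt{NB})$ queries. It returns either a set $S$ with $C\cap P_S=\emptyset$, or a point $\bar x\in C$ with $a_i\cdot\bar x\le b_i+1$ for all $i$.*

In the next three lemmas we assume that $B\le N$ and that no call misses. Every accepted point then satisfies
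$$|V_\ell(x_t)|<B/4^\ell\qquad(0\le\ell\le\Lambda).\tag{1}$$
In particular, $V_\Lambda(x_t)$ is empty. We first show that the learner's budget pays for the filtering.

**Lemma 4.5.** *Step 2 makes $O(\lambda\Lambda\sqrt{NB})$ queries in total.*

*Proof.* The costs of the calls within one execution of step 2 grow geometrically. An execution that ends at scale $\ell$ therefore costs $O(\lambda2^\ell\sqrt{N/B})$.

Suppose that it ends by finding a row, and that the algorithm does not stop. The current point violates this row by more than $2^{\ell-1}$, and the next point satisfies it. Since the normal has unit length, the learner moves by more than $2^{\ell-1}\ge1/2$. The sets $C\cap P_S$ form a chain, whatever rows step 4 adds. Hence the values $2^{\ell-1}$ sum to at most $B$ over these executions, and their total cost is $O(\lambda\sqrt{NB})$.

There are at most $J+1$ other executions. Each costs $O(\lambda\sqrt N)$, and $J=\Lambda\sqrt B$. ∎

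Next we bound the cost of the batches.

**Lemma 4.6.** *Step 4 makes $O(\lambda\Lambda^2\sqrt{NB})$ queries in total.*

*Proof.* Fix $\ell<\Lambda$. There are at most $Q=J/\Delta_\ell=\Lambda2^{\ell+1}$ calls to Collect at this scale, and they return disjoint sets $Z_1,Z_2,\dots$. Every returned row lies in at least $\Delta_\ell$ of the sets $V_\ell(x_t)$. By (1),
$$\sum_k|Z_k|\le\frac{J}{\Delta_\ell}\cdot\frac B{4^\ell}=\frac{QB}{4^\ell}.$$
Since $B/4^\ell\ge1$, the Cauchy–Schwarz inequality gives
$$\sum_k\sqrt{|Z_k|+1}\le\sqrt{Q\cdot 2QB/4^\ell}=2\Lambda\sqrt{2B}.$$
Apply Lemma 4.2 and sum over the $\Lambda$ scales. ∎

Finally, the batches are frequent enough to make the average nearly feasible.

**Lemma 4.7.** *If the algorithm returns $\bar x$, then $a_i\cdot\bar x-b_i\le1$ for every $i$.*

*Proof.* Suppose that $M_\ell(i,\cdot)$ first reaches $\Delta_\ell$ in round $t$. By the end of the first round $t'\ge t$ divisible by $\Delta_\ell$, row $i$ belongs to $S$, and no later point violates it. Since $t'<t+\Delta_\ell$, we have $M_\ell(i,J)\le2\Delta_\ell$. This bound also holds if the counter never reaches $\Delta_\ell$.

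Every real $u\le2^{\Lambda-1}$ satisfies
$$u\le\frac12+\sum_{\ell<\Lambda}2^{\ell-1}\,\mathbf 1[u>2^{\ell-1}].$$
Because $V_\Lambda(x_t)$ is empty, this applies to $u=a_i\cdot x_t-b_i$. Averaging over $t$ gives
$$a_i\cdot\bar x-b_i\le\frac12+\frac1J\sum_{\ell<\Lambda}2^{\ell-1}\cdot2\Delta_\ell=\frac12+\frac{\Lambda2^{\Lambda-1}}{\Lambda 2^\Lambda}=1.\qquad∎$$

**Proof of Theorem 4.4.** If $B>N$, reading all rows costs $N\le\sqrt{NB}$ queries. Otherwise $\Lambda=O(\lambda)$, and Lemmas 4.5 and 4.6 bound the cost. A returned set is correct by construction. A returned point lies in $C$ by convexity, and satisfies the required inequalities by Lemma 4.7. ∎

### 4.1 The General Case of Any Accuracy

Reaching accuracy $\epsilon$ by rescaling would multiply the width by $1/\epsilon$. To avoid this, we adapt the coordinates to the feasible region as it shrinks. Let $N=n+2d+1$, and set
$$\kappa=\lceil4\ln N\rceil,\qquad m=\lceil c_0d\lambda\rceil,\qquad W=2e^7\kappa^2m\sqrt{2\ln(4d\kappa)}.$$
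Since $\ln W\le O(\lambda)+\ln c_0$, we can fix an absolute constant $c_0\ge 1$ for which
$$(400W)^d\,(N+1)^{2d}\,e^{-m/8}\le\beta.\tag{2}$$
With this choice, $W=O(d\lambda^{3.5})$.

A *frame* for $P$ is a known triple $(x,E,K)$, consisting of a point, an ellipsoid and a bounded polytope, such that
$$x+E\subseteq P\subseteq K\qquad\text{and}\qquad w_E(K)\le W.$$

We use Theorem 4.4 in the following form. Let $w(C)\le W$ and $\gamma\in\{1/8,1/32\}$. The procedure $\mathrm{Solve}(C,\gamma)$ runs Algorithm 1 with the Steiner point on the set $C/\gamma$ and the rows $(a_i,b_i/\gamma-2)$, and scales the result back. It returns one of the following:

- a point $x\in C$ with $s_i(x)\ge\gamma$ for all $i$;
- a set $S$ of rows such that no $x\in C$ has $s_i(x)\ge2\gamma$ for all $i\in S$.

By Lemma 4.3 the budget is $O(d\lambda^4)$, so Solve makes $O(\lambda^5\sqrt{Nd})$ queries.

The challenge is to compute a new frame after the constraints have been tightened. Its point must be central with respect to all rows, although we can read only a few of them. Two ideas make this possible.

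**Centering a sample.** We draw $m$ rows and approximately maximize, over $P$, the mean logarithm of their slacks. A constant additive error is enough. The optimality condition bounds a sum of relative slacks throughout $K$. This places an image of $K$ in an $\ell_1$ ball of radius $\tilde O(d)$, and such a ball has width $\tilde O(d)$.

**Boosting.** For a point $x$ with all slacks positive and a set $T$ of rows, define
$$\mathrm{cov}(x,T)=\Big\{i:\ \frac{a_i}{s_i(x)}=\sum_{j\in T}\alpha_j\frac{a_j}{s_j(x)}\ \text{ for some }\alpha\text{ with }\|\alpha\|_2\le1\Big\}.$$
We say that these rows are *covered*. A center for a random sample will cover a constant fraction of the rows from which the sample was drawn. We repeat on the uncovered rows and average the $O(\log N)$ centers. The next lemma, proved in Appendix C, keeps the sets $T$ small.

**Lemma 4.8.** *Every finite family of nonzero vectors in $\mathbb R^d$ has a subfamily of size at most $2d$ such that each vector of the family is a linear combination of the subfamily, with a coefficient vector of Euclidean norm at most $1$.*

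> **Algorithm 2: Recenter**
>
> **Input:** Query access to the rows of $P$, a known bounded polytope $K\supseteq P$, and an ellipsoid $E$ with $w_E(K)\le W$.
>
> **Phase 0.** Change coordinates so that $E$ is the unit ball, and rescale the rows to have unit normals. Call $\mathrm{Solve}(K,1/8)$. If it returns rows, stop and return "thin". Otherwise call its output $x_0$. Fix a $1/64$-net $\mathcal N$ of $K$ of size at most $(400W)^d$. Let $U=[N]$.
>
> **Phase 1.** For $q=1,\dots,\kappa$:
>
> 1. Let $G=\mathrm{Sample}(U,m)$, leaving the loop if $U$ is empty. Replace $K$ by $K\cap P_G$. Let $\Phi(y)=\frac1m\sum_{j\in G}\ln s_j(y)$.
> 2. Let $z$ maximize $\Phi$ over $K$. Call $\mathrm{Solve}(\{y\in K:\Phi(y)\ge\Phi(z)-2\},1/32)$. If it returns a set $S$, replace $K$ by $K\cap P_S$ and repeat this step.
> 3. Let $x_q\in\mathcal N$ be nearest to the returned point. Let $G'=\{j\in G:s_j(x_q)\ge e^{-7}s_j(z)\}$.
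> 4. Apply Lemma 4.8 to the vectors $a_j/s_j(x_q)$, for the distinct $j\in G'$, to obtain $T_q\subseteq G'$. Remove $\mathrm{cov}(x_q,T_q)$ from $U$.
>
> **Phase 2.** Let $\bar x$ be the average of the points $x_q$ from Phase 1. Let $\Gamma$ be the matrix with one row $\kappa a_j/s_j(x_q)$ for each $q$ and each $j\in T_q$. Let $E'=\{h:\|\Gamma h\|_2\le1\}$.
>
> **Return** $(\bar x,E',K)$, expressed in the original coordinates.

Here $G$ and $G'$ are multisets, and $\ln0=-\infty$. The net exists by the usual volume bound, because $\mathrm{diam}(K)\le3W$. The set $U$ is recognizable from the known pairs $(x_q,T_q)$. Throughout the algorithm, $K$ only shrinks and always contains $P$.

**Theorem 4.9 (Any accuracy).** *Let $L=\lceil\log_2(2dR/\epsilon)\rceil$ and $0<\delta\le 1/3$. There is a quantum algorithm that $\epsilon$-solves every linear program of Section 2 with probability at least $1-\delta$, using*
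$$O\big(\sqrt{nd}\cdot L\cdot\log^7(nL/\delta)\big)$$
*queries.*

We continue to assume that no call misses, and begin with a single round of Phase 1.

**Lemma 4.10.** *Round $q$ calls Solve $O(\lambda)$ times. All slacks at $x_q$ are positive, and $|G'|\ge m/2$. From the end of the round on, every $y\in K$ has $s_j(y)\ge0$ for $j\in T_q$, and*
$$\sum_{j\in T_q}\frac{s_j(y)}{s_j(x_q)}\le e^7m.\tag{3}$$

*Proof.* The point $x_0$ lies in $P\subseteq K$, and its slacks are at least $1/8$. For $y\in K$ we have $s_j(y)\le s_j(x_0)+3W\le(1+24W)s_j(x_0)$. At all times, therefore,
$$\Phi(x_0)\le\max_K\Phi\le\Phi(x_0)+\ln(1+24W).$$

Suppose that step 2 returns a set $S$, and let $z'$ be the next maximizer. The point $y=(z'+x_0)/2$ lies in $K$ and has slack at least $1/16$ on every row of $S$. By the guarantee of Solve, $\Phi(y)<\Phi(z)-2$. On the other hand, $\Phi(y)\ge\Phi(z')-\ln2$. Hence $\Phi(z')<\Phi(z)-1$, and step 2 runs $O(\ln W)=O(\lambda)$ times.

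The point finally returned has all slacks at least $1/32$. Moving it by at most $1/64$ retains at least half of each slack. So all slacks at $x_q$ are positive, $x_q\in P\subseteq K$, and $\Phi(x_q)\ge\Phi(z)-3$.

The derivative of $\Phi$ at $z$ in the direction of any $y\in K$ is nonpositive. That is,
$$\frac1m\sum_{j\in G}\frac{s_j(y)}{s_j(z)}\le1\qquad\text{for all }y\in K.\tag{4}$$
Put $\rho_j=s_j(x_q)/s_j(z)$. Over $j\in G$, the mean of $\rho_j$ is at most $1$ by (4), and the mean of $\ln\rho_j$ is at least $-3$. The nonnegative numbers $\rho_j-1-\ln\rho_j$ thus have mean at most $3$. At least half of them are at most $6$, and for these $\rho_j\ge e^{-7}$. This shows that $|G'|\ge m/2$.

All terms of (4) are nonnegative, because $K\subseteq P_G$. Keeping those in $T_q$ and using the definition of $G'$ gives (3). ∎

Call the sample $G$ *misleading* if there are a point $x\in\mathcal N$ with all slacks positive and a set $T\subseteq[N]$ with $|T|\le2d$, such that $\mathrm{cov}(x,T)$ contains at least half of $G$ but less than a quarter of $U$.

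**Lemma 4.11.** *Given the past, the probability that a sample is drawn without a miss and is misleading is at most $\beta$. If no sample is misleading, every row is covered by the end of Phase 1.*

*Proof.* Both $\mathcal N$ and $U$ are fixed before the sample is drawn. There are at most $(400W)^d(N+1)^{2d}$ pairs $(x,T)$. If a pair covers less than a quarter of $U$, then by Hoeffding's inequality it covers at least half of a uniform sample with probability at most $e^{-m/8}$. The first claim follows from (2) and Lemma 4.2.

In round $q$, the pair $(x_q,T_q)$ covers $G'$, which is at least half of $G$. If $G$ is not misleading, at least a quarter of $U$ is removed. Since $(3/4)^\kappa N<1$, the second claim follows. ∎

Call a run *good* if it has no miss and no misleading sample. The next lemma shows that the output satisfies the same width bound as the input, so Recenter can be iterated without loss.

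**Lemma 4.12.** *On a good run, Algorithm 2 makes $O(\lambda^7\sqrt{Nd})$ queries. If it returns "thin", then $P$ contains no translate of $E/4$. Otherwise it returns a frame for $P$.*

*Proof.* There are $O(\lambda^2)$ calls to Solve and $O(\lambda)$ calls to Sample, which gives the query bound. If $P$ contains a translate of $E/4$, its center lies in $K$ and has all slacks at least $1/4$. In that case Phase 0 cannot return rows.

Suppose that the algorithm reaches Phase 2. Consider any row $i$, and let $q$ be a round in which it is covered, with coefficients $\alpha$. For $h\in E'$,
$$|a_i\cdot h|=s_i(x_q)\Big|\sum_{j\in T_q}\alpha_j\frac{a_j\cdot h}{s_j(x_q)}\Big|\le\frac{s_i(x_q)}\kappa\|\Gamma h\|_2\le s_i(\bar x).$$
The last step holds because $\bar x$ is an average of at most $\kappa$ points with positive slacks. Thus $\bar x+E'\subseteq P$. Since $P$ is bounded, $\Gamma$ is injective and $E'$ is an ellipsoid.

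It remains to bound the width. For $y\in K$, we apply (3) to both $y$ and $\bar x$ and obtain
$$\|\Gamma(y-\bar x)\|_1\le\kappa\sum_q\sum_{j\in T_q}\frac{s_j(y)+s_j(\bar x)}{s_j(x_q)}\le2e^7\kappa^2m.$$
The map $\Gamma$ embeds $\mathbb R^d$, with unit ball $E'$, isometrically into $\mathbb R^p$ for some $p\le2d\kappa$. A standard Gaussian vector in $\mathbb R^p$ has $\mathbb E\|g\|_\infty\le\sqrt{2\ln(2p)}$. Therefore
$$w_{E'}(K)=w(\Gamma(K-\bar x))\le2e^7\kappa^2m\sqrt{2\ln(4d\kappa)}=W.\qquad∎$$

We can now prove the main theorem.

**Proof of Theorem 4.9.** Let $D=R\sqrt d$, and define
$$P(t,v)=\{x\in[-R,R]^d:\ a_i\cdot x\le b_i+t\text{ for all }i\in[n],\ \ c\cdot x\le v\}.$$
This polytope has $N=n+2d+1$ rows, each computable with at most one query. We describe two stages and analyze them on a good run.

*Tightening the constraints.* Start with $t=2D$, $K=[-R,R]^d$, and $E$ the ball of radius $R$. Then $w_E(K)\le d\le W$. While $t>\epsilon$, halve $t$ and call Recenter on $P(t,D)$ with the current $K$ and $E$. If it returns "thin", report infeasibility. Otherwise adopt the new frame.

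Suppose that the program has a feasible point $x^*$. Then $P(2D,D)$ is the whole box and contains the initial $E$. Before each call, we therefore have $x+E\subseteq P(2t,D)$ for some $x$. It follows that $\frac12(x+E)+\frac12x^*\subseteq P(t,D)$, so the call does not return "thin". A report of infeasibility is thus correct. If there is no such report, the stage makes at least one call and ends with a frame for $P(t,D)$, where $0<t\le\epsilon$.

*Lowering the objective.* Start with $u=-D$ and $v=D$. We maintain a frame $(x,E,K)$ for $P(t,v)$ and the inequality $u\le\mathrm{OPT}$. While $v-u>\epsilon$, let $v'=(u+v)/2$ and call Recenter on $P(t,v')$.

- If it returns a frame, adopt that frame and replace $v$ by $v'$.
- If it returns "thin", keep the old frame and replace $u$ by $u'=u+(v-u)/3$.

To justify the second update, suppose that a feasible $x^*$ had $c\cdot x^*\le u'$. Since $\frac14v+\frac34u'=v'$, the set $\frac14(x+E)+\frac34x^*$ would lie in $P(t,v')$. This contradicts Lemma 4.12.

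Each call shrinks $v-u$ by at least a third. At the end we return the point $x$ of the frame. It lies in the box, violates no row by more than $t\le\epsilon$, and has $c\cdot x\le v\le\mathrm{OPT}+\epsilon$.

*Cost and failure probability.* The two stages call Recenter $O(L)$ times. A good run therefore uses at most $Q=O(L\lambda^7\sqrt{Nd})$ queries, calls to Filter and samples in total. The same bound holds for any run up to its first miss or misleading sample. We halt if the bound is exceeded.

Each call or sample is the first to fail with probability at most $\beta$, so the run is good with probability $1-O(Q\beta)$. Taking $\beta=(\delta/(NL))^{c_1}$ for a large absolute constant $c_1$ makes this at least $1-\delta$. Then $\lambda=O(\log(nL/\delta))$ and $N\le4n$, which gives the stated bound. ∎

If the feasible region contains a ball of known radius $r$, the output can be made exactly feasible. Put $\eta=\epsilon r/(4D)$ and $\eta$-solve the program with right-hand sides $b_i-\eta$. Moving an optimal point a fraction $\eta/r$ of the way to the center of the ball shows that this program has optimum at most $\mathrm{OPT}+\epsilon/2$. The output therefore satisfies every original constraint and has value at most $\mathrm{OPT}+\epsilon$.

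## 5 No Bound on the Dimension

In this section the rows are labeled examples $(p_i,y_i)$, where $p_i$ is a unit vector and $y_i\in\{-1,+1\}$. A unit vector $x$ has *margin* $\gamma$ if $y_i\,p_i\cdot x\ge\gamma$ for all $i$. Algorithm 1 depends on the dimension only through the budget of its learner, so it suffices to change the learner.

**Theorem 5.1.** *Suppose that some unit vector has margin $\gamma$, for a given $\gamma>0$. For $0<\delta\le1/3$, a unit vector with margin $\gamma/2$ can be found with probability at least $1-\delta$ using $O(\sqrt n\,\gamma^{-1}\log^3(n/\delta))$ queries.*

*Proof.* Let $C$ be the ball of radius $2/\gamma$ about the origin, and let $\sigma(C')$ be the point of least norm in $C'$. If $C''\subseteq C'$, optimality of $\sigma(C')$ gives
$$\|\sigma(C'')\|^2\ge\|\sigma(C')\|^2+\|\sigma(C'')-\sigma(C')\|^2.$$
The squared distances along a chain therefore sum to at most $4/\gamma^2$. A distance of at least $1/2$ is at most twice its square, so $\sigma$ has budget $8/\gamma^2$.

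Run Algorithm 1 on the constraints $y_i\,p_i\cdot x\ge2$. They have a solution in $C$, so if no call misses, the algorithm returns $\bar x\in C$ with $y_i\,p_i\cdot\bar x\ge1$ for all $i$. The vector $\bar x/\|\bar x\|$ has margin $\gamma/2$. Take $\beta=(\delta/n)^{c_1}$ for a large constant $c_1$, and bound the failure probability as in Theorem 4.9. The query bound follows from Theorem 4.4. ∎

## A Proof of Lemma 4.2

Collect goes through the powers of two $k\le N$ in decreasing order. For each $k$, it calls Filter with threshold $k$ on the rows of $Z$ not yet found, until a call returns nothing.

If no call misses, fewer than $2k$ rows remain when threshold $k$ begins, and none remain at the end. The cost is
$$\sum_k\big(\min\{|Z|,2k\}+1\big)\cdot O\big(\lambda\sqrt{N/k}\big)=O\big(\lambda\sqrt{N(|Z|+1)}\big),$$
by summing geometric series on either side of $k=|Z|$.

Sample runs Collect, but interrupts it once $m+1$ rows have been found. The same sum bounds this cost by $O(\lambda\sqrt{Nm})$. If Collect finishes, then $Z$ is known, and we sample from it directly or report that it is empty. Otherwise $|Z|>m$, and we make $m$ independent calls to $\mathrm{Filter}(Z,m)$, at total cost $O(\lambda\sqrt{Nm})$. Conditioned on all of them returning rows, the rows are independent and uniform. ∎

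## B Proof of Lemma 4.3

Let $h_{C'}(g)=\max_{x\in C'}g\cdot x$. This function is Lipschitz, and for almost every $g$ its gradient is the unique maximizer. So $\sigma(C')\in C'$ by convexity, and Gaussian integration by parts gives $\sigma(C')=\mathbb E[g\,h_{C'}(g)]$.

For nonempty closed convex $C''\subseteq C'\subseteq C$, let $f=h_{C'}-h_{C''}$. Then
$$0\le f(g)\le3W\|g\|\qquad\text{and}\qquad\mathbb Ef=w(C')-w(C'').$$
Let $\tau=2\sqrt{\ln(12dW)}$. A standard normal variable $\xi$ satisfies $\mathbb E(\xi-\tau)_+^2\le e^{-\tau^2/2}$. For every unit vector $\theta$, the Cauchy–Schwarz inequality now gives
$$\begin{aligned}\theta\cdot(\sigma(C')-\sigma(C''))&=\mathbb E[(\theta\cdot g)f(g)]\\&\le\tau\,\mathbb Ef+\mathbb E[(\theta\cdot g-\tau)_+f(g)]\\&\le\tau\,\mathbb Ef+3W\sqrt d\,e^{-\tau^2/4}\\&\le\tau\,\mathbb Ef+\tfrac14.\end{aligned}$$
Hence, if $\|\sigma(C')-\sigma(C'')\|\ge1/2$, this distance is at most $2\tau(w(C')-w(C''))$. Along a chain, the decreases in width are nonnegative and sum to at most $W$. The budget is therefore at most $2\tau W$. ∎

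## C Proof of Lemma 4.8

If there are at most $2d$ vectors, take them all. Otherwise work in their span, of dimension $r\le d$. Choose a subfamily $T$ of size $2d$ that maximizes $\det H$, where $H=\sum_{k\in T}u_ku_k^\top$. The maximum is positive.

Put $\tau_{jk}=u_j^\top H^{-1}u_k$. Then
$$\sum_{k\in T}\tau_{kk}=r,\qquad u_j=\sum_{k\in T}\tau_{jk}u_k,\qquad\sum_{k\in T}\tau_{jk}^2=\tau_{jj}.$$
For $j\notin T$ and $k\in T$, exchanging $u_k$ for $u_j$ multiplies the determinant by $(1+\tau_{jj})(1-\tau_{kk})+\tau_{jk}^2$, which must be at most $1$. Summing over $k\in T$ gives
$$(1+\tau_{jj})(2d-r)+\tau_{jj}\le2d.$$
Thus $\tau_{jj}\le r/(2d-r+1)<1$, and the coefficients $\tau_{jk}$ have the required norm. Vectors in $T$ represent themselves. ∎

## D Lower Bounds

For completeness, we give the standard argument that both upper bounds are nearly optimal.

**Theorem D.1** (Ambainis, 2002). *Let $X\subseteq f^{-1}(0)$ and $Y\subseteq f^{-1}(1)$ be nonempty sets of strings over a finite alphabet. Consider a relation between $X$ and $Y$ in which every string has at least $\mu$ partners. Let $l_{x,i}$ be the number of partners of $x$ that differ from it at position $i$. Suppose that $l_{x,i}\,l_{y,i}\le l$ whenever $x$ and $y$ are partners that differ at $i$. Then computing $f$ with error at most $1/3$ takes $\Omega(\mu/\sqrt l)$ quantum queries.*

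For $1\le t\le n/2$, form $t$ blocks of $k=\lfloor n/t\rfloor$ positions. Block $j$ contains a single sign $\zeta_j\in\{-1,+1\}$, and all other positions are blank. Consider the task of computing the product of the signs.

Relate two inputs if one arises from the other by flipping one sign and moving it to a different position of its block. Then $\mu=t(k-1)$. At a position where two partners differ, the input holding the sign has $k-1$ partners that differ there, and the other input has one. So $l=k-1$, and the task requires $\Omega(t\sqrt{k-1})=\Omega(\sqrt{nt})$ queries.

*Linear programs.* Take $t=d\le n/2$ and $R=1$. Encode a blank by the constraint $x_1\le1$, and the sign of block $j$ by the constraint $\zeta_jx_j\ge1$. The program is feasible, and for $\epsilon<1$ any $\epsilon$-solution reveals all the signs. Hence $\Omega(\sqrt{nd})$ queries are necessary.

*Margins.* For $2\le\gamma^{-2}\le n/2$, take $t=\lfloor\gamma^{-2}\rfloor-1$ and orthonormal vectors $e_0,\dots,e_t$. Encode a blank by the example $(e_0,+1)$, and the sign of block $j$ by $(e_j,\zeta_j)$. The examples are separable with margin $1/\sqrt{t+1}\ge\gamma$, and any vector with positive margin reveals all the signs. Hence $\Omega(\sqrt n/\gamma)$ queries are necessary.
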